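# Quantum Rates Guaranteed by Confidential Rates on Coherent Deterministic Broadcast Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much quantum communication is guaranteed by confidential classical communication over the coherent extension of an injective deterministic broadcast channel. There are $K$ receivers, and each confidential message is hidden from the coalition of the other receivers. For qubit outputs, we show that if the confidential rates $(R_1,\dots,R_K)$ are achievable, then so are the unassisted quantum rates $1-h_2((1-R_i)/2)$. No larger function works for all such channels and all $K$. For $d$-level outputs, we determine the worst-case quantum rate per receiver to within a factor of eight. With $K$ qubit receivers, the largest ratio of the confidential to the quantum sum capacity has order $\sqrt{K/\log K}$. We also find the quantum sum capacity of the $K$-receiver Blackwell isometry to within two qubits. It grows as $\frac14\log K$ and exceeds the time-sharing rate for every $K\ge3$. The converses hold for arbitrary block encoders.

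## 1 Introduction

A channel that transmits qubits also transmits secret bits [3]. The reverse implication fails: the private capacity can be positive when the quantum capacity is zero [4], and it can grow without bound while the quantum capacity stays bounded [5].

Belzig, Ghosal, Salek and Smith [1] compared the two tasks on broadcast channels. They considered coherent extensions of injective deterministic channels with two receivers, and showed that the confidential capacity region equals the classical region of Cai and Lam [2]. For the Blackwell isometry, they found a confidential sum capacity of about $1.39$ and a quantum sum capacity of $1$. Earlier work on quantum transmission over broadcast channels gives multiletter formulas, and single-letter formulas for certain dephasing channels [6, 7].

Here, we ask how large this loss can be within the class of coherent deterministic channels. With two receivers, time sharing limits it to a factor of two. With $K$ receivers, time sharing guarantees only a fraction $1/K$ of the confidential sum rate. We show that there is a positive guarantee per receiver that depends only on the confidential rate and the output dimension. We determine it exactly for qubits, and up to a universal constant in every dimension.

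The guarantee follows by applying inequalities between coherence measures [8] to a superposition of classical inputs. The main difficulty is its optimality. The sender controls all outputs jointly and may entangle its inputs across channel uses, so a converse must exclude every way of correlating the receivers to protect their coherence.

We construct channels whose output constraint depends on one small register, a syndrome. By monogamy, this register is almost uncorrelated with a typical receiver after conditioning on measurements of other receivers. This conditioning argument comes from work on product-state approximations and quantum Darwinism [9, 10, 11]. For a pseudorandom set of allowed syndromes, it shows that a typical receiver does no better than over a dephasing channel.

Finally, we fix the number of qubit receivers and find the order of the largest separation. The rates per receiver are then small, and continuity bounds are too weak. We replace them by estimates based on Frenkel's integral formula [12, 13]. The upper bound on the separation uses a $K$-receiver version of the Blackwell isometry, which we analyze first.

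## 2 Notation

Hilbert spaces are finite-dimensional, $\log$ has base two, and $h_2$ is the binary entropy. The subscript $\bar i$ denotes all indices other than $i$, and $Y_+$ is the positive part of a Hermitian operator $Y$.

Let $L=AB$, where $B=\mathbb C^d$ and $A$ is arbitrary. Let $\Delta$ dephase $B$ in the computational basis. The *coherence* of a state $\rho$ on $L$ is (see [8, 14])

$$
C(\rho):=D(\rho\Vert\Delta\rho)=H(\Delta\rho)-H(\rho)=H(B|A)_{\Delta\rho}-H(B|A)_\rho .
$$

It is convex in $\rho$. Winter's continuity bound [15] gives

$$
|C(\rho)-C(\sigma)|\le\theta_d(\Vert\rho-\sigma\Vert_1),\qquad
\theta_d(\epsilon):=2\epsilon\log d+2(1+\epsilon)h_2\Big(\frac{\epsilon}{1+\epsilon}\Big). \tag{1}
$$

The function $\theta_d$ is concave and increasing, and it does not depend on $\dim A$.

For a state on $SL$, let $I_{\rm acc}(S;L)$ be the maximum of $I(S;W)$ over measurements of $L$ with outcome $W$. The system $S$ is not measured in this definition.

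## 3 Main result: Quantum rates from confidential rates

### 3.1 Operational model

A nonempty set $G\subseteq\mathbb Z_d^K$ defines the isometry

$$
|x\rangle\longmapsto|x_1\rangle^{B_1}\cdots|x_K\rangle^{B_K},\qquad x\in G.
$$

We call it a *coherent deterministic broadcast channel* and denote it by $G$. Its output space is $\operatorname{span}G:=\operatorname{span}\{|x\rangle:x\in G\}$. For $K=2$, the next two definitions agree with the quantum-input models of [1].

**Definition 3.1 (Confidential communication).** An $n$-block code maps independent uniform messages $M_1,\dots,M_K$ to an arbitrary state of $n$ inputs. Receiver $i$ estimates $M_i$ by measuring $B_i^n$. For every $i$, the average error must tend to zero. So must the trace distance between the state of $M_iM_{\bar i}B_{\bar i}^n$ and the product of its marginals on $M_i$ and $M_{\bar i}B_{\bar i}^n$. The closure of the achievable rate vectors is $\mathcal C_{\rm conf}(G)$, and the largest sum rate is $R_\Sigma(G)$.

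**Definition 3.2 (Quantum communication).** The sender holds halves of $K$ maximally entangled states with references $A_1,\dots,A_K$, and encodes them into $n$ inputs by an arbitrary channel. Each receiver decodes its half locally, with no assistance. The trace distance of the decoded joint state from the original one must tend to zero. The closure of the achievable rate vectors is $\mathcal Q(G)$, and the largest sum rate is $Q_\Sigma(G)$.

### 3.2 Main result

For $0\le m\le d-1$, define the binary relative entropy

$$
q_d(m):=\frac{1+m}{d}\log(1+m)+\frac{d-1-m}{d}\log\frac{d-1-m}{d-1}.
$$

It compares the probabilities $(1+m)/d$ and $1/d$. For $0\le r\le\log d$, put

$$
\varphi_d(r):=q_d\big(\max\{r,\,2^r-1\}\big).
$$

Both functions are convex and strictly increasing. For qubits,

$$
\varphi_2(r)=1-h_2\Big(\frac{1-r}{2}\Big).
$$

**Theorem 3.3 (Rate conversion).** For every $G\subseteq\mathbb Z_d^K$,

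$$
(R_1,\dots,R_K)\in\mathcal C_{\rm conf}(G)\quad\Longrightarrow\quad
\big(\varphi_d(R_1),\dots,\varphi_d(R_K)\big)\in\mathcal Q(G).
$$

To state optimality, define the worst-case quantum rate per receiver,

$$
\Phi_d(r):=\inf\Big\{\frac{Q_\Sigma(G)}{K}:\ K\ge1,\ G\subseteq\mathbb Z_d^K,\ R_\Sigma(G)\ge Kr\Big\}.
$$

**Theorem 3.4 (Optimality).** For $0\le r\le1$,

$$
\Phi_2(r)=1-h_2\Big(\frac{1-r}{2}\Big).
$$

For every $d\ge2$ and $0\le r\le\log d$,

$$
\frac12\cdot\frac{r(2^r-1)}{d-1}\ \le\ \varphi_d(r)\ \le\ \Phi_d(r)\ \le\ 4\cdot\frac{r(2^r-1)}{d-1}. \tag{2}
$$

For large $d$, a confidential rate that is a fixed number $c$ of bits below $\log d$ therefore guarantees a quantum rate of order $2^{-c}\log d$, and no more.

**Corollary 3.5 (Attainable pairs for qubits).** The closure of the set of pairs $(R_\Sigma(G)/K,\,Q_\Sigma(G)/K)$, over all $K$ and all $G\subseteq\mathbb Z_2^K$, is

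$$
\{(r,q):\ 0\le r\le1,\ \varphi_2(r)\le q\le r\}.
$$

The results for a fixed number of receivers are Theorems 5.2 and 6.1.

## 4 Proof of the main result

We first obtain single-letter bounds for both tasks and prove Theorem 3.3. We then introduce syndrome channels and use them to prove Theorem 3.4.

### 4.1 Single-letter bounds

The first proposition extends the two-receiver results of [1, 2]. Its converse is the argument of [1], and its direct part is random binning as in [16].

**Proposition 4.1 (Confidential region).** A nonnegative vector belongs to $\mathcal C_{\rm conf}(G)$ if and only if there is a random variable $X$ on $G$ with $R_i\le H(X_i|X_{\bar i})$ for all $i$.

*Proof.* Let $X^n$ be i.i.d., and let each positive $R_i$ be below $H(X_i|X_{\bar i})$. By the leftover hash lemma, there are functions $M_i=f_i(X_i^n)$ of rate $R_i$ such that $M_i$ is asymptotically uniform and independent of $X_{\bar i}^n$ in total variation. Since $M_{\bar i}$ is a function of $X^n_{\bar i}$, the messages are asymptotically jointly uniform. The encoder draws $X^n$ from its conditional law given the messages and sends the basis state. Making the messages exactly uniform changes the joint law by $o(1)$, so the code is reliable and secret.

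For the converse, let $X^n$ be the outcome of measuring the outputs of a code in the computational basis. Measuring only $B_{\bar i}^n$, we get

$$
\begin{aligned}
\log|\mathcal M_i|&\le I(M_i;B_i^nX_{\bar i}^n)+o(n)\le I(M_i;B_i^n|X_{\bar i}^n)+o(n)\\
&\le H(B_i^n|X_{\bar i}^n)+o(n)\le H(X_i^n|X_{\bar i}^n)+o(n).
\end{aligned}
$$

The first step is Fano's inequality, and the second uses secrecy and entropy continuity. The last holds because dephasing cannot decrease entropy. By the chain rule and concavity, the final entropy is at most $nH(X_i|X_{\bar i})$ for the time-averaged law on $G$. This law is the same for every $i$, and compactness finishes the proof. ∎

Put $L_i=A_iB_i$, with arbitrary systems $A_i$. A state on $L_1\cdots L_K$ is *admissible* if its marginal on $B_1\cdots B_K$ is supported on $\operatorname{span}G$.

**Proposition 4.2 (Coherence bounds).**

(a) For every unit vector $\psi\in\operatorname{span}G$, we have $(C(\psi^{B_1}),\dots,C(\psi^{B_K}))\in\mathcal Q(G)$.

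(b) We have

$$
Q_\Sigma(G)\le\sup_{\rho\ \mathrm{admissible}}\ \sum_iC(\rho^{L_i})\le R_\Sigma(G).
$$

*Proof.* (a) The sender transmits $\psi$ and keeps a coherent copy $A_i$ of each $x_i$. The coherent information $H(B_i)-H(A_iB_i)$ then equals $C(\psi^{B_i})$.

By the hashing inequality [17], every smaller rate of maximal entanglement can be distilled from $n$ copies. The protocol consists of an instrument on $A_i^n$ and a decoder on $B_i^n$ that depends on its outcome. The $K$ protocols act on disjoint systems, so their joint fidelity tends to one by the union bound.

Fix a tuple of outcomes whose conditional fidelity is at least the average. The sender can prepare the corresponding conditional state directly, so no classical communication is needed. Its marginal on the references is close to maximally mixed. By Uhlmann's theorem, it is therefore close to the output of an encoder as in Definition 3.2.

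(b) Let $\rho_i$ be the state of $A_iB_i^n$ before decoding. Continuity and data processing give

$$
(1-o(1))\log\dim A_i\le H(B_i^n)-H(A_iB_i^n)+o(1).
$$

Let $\Delta_t$ dephase the $t$-th output. As in the Blackwell converse of [1], we use $H(B_i^n)\le H(\Delta_1\cdots\Delta_n\rho_i)$. Telescoping and data processing give

$$
H(\Delta_1\cdots\Delta_n\rho_i)-H(\rho_i)
=\sum_tD(\Delta_{<t}\rho_i\Vert\Delta_{<t}\Delta_t\rho_i)
\le\sum_tD(\rho_i\Vert\Delta_t\rho_i).
$$

For fixed $t$, absorb the other $n-1$ outputs of receiver $i$ into $A_i$. The resulting state is admissible, which proves the first inequality.

For the second, purify an admissible state and let $F$ be the complement of $L_i$. Then $C(\rho^{L_i})=H(X_i|F)\le H(X_i|X_{\bar i})$, since $F$ contains $B_{\bar i}$. Apply Proposition 4.1. ∎

### 4.2 Rate conversion

*Proof of Theorem 3.3.* We use two inequalities from [8]. For a distribution $p$ on $\mathbb Z_d$,

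$$
\Big(\sum_y\sqrt{p_y}\Big)^2-1\ \ge\ \max\{H(p),\,2^{H(p)}-1\}. \tag{3}
$$

The second bound is Jensen's inequality. The first follows from $h_2(t)\le2\sqrt{t(1-t)}$, since

$$
H(p)\le\sum_{y\ne y'}p_y\log\Big(1+\frac{p_{y'}}{p_y}\Big)
=\sum_{y<y'}(p_y+p_{y'})h_2\Big(\frac{p_y}{p_y+p_{y'}}\Big).
$$

Take $X\sim p$ as in Proposition 4.1, and put $|\psi\rangle=\sum_x\sqrt{p(x)}|x\rangle$. The marginal $\psi^{B_i}$ is the mixture, over $x_{\bar i}$, of the pure states $\sum_y\sqrt{p(y|x_{\bar i})}|y\rangle$. Let $|+\rangle=d^{-1/2}\sum_y|y\rangle$. Applying (3) to each component and using convexity gives

$$
\langle+|\psi^{B_i}|+\rangle\ge\frac{1+\max\{R_i,\,2^{R_i}-1\}}{d}.
$$

The same test has probability $1/d$ on $\Delta\psi^{B_i}$. Data processing yields $C(\psi^{B_i})\ge\varphi_d(R_i)$, as in [8, Theorem 9]. The vector $\psi$ is the same for all receivers, so Proposition 4.2(a) applies. ∎

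### 4.3 Syndrome channels

Let $\Gamma$ be a finite abelian group, let $T\subseteq\Gamma$, and give receiver $i$ a map $g_i:\mathbb Z_d\to\Gamma$. Define

$$
s(x):=\sum_ig_i(x_i),\qquad G:=\{x\in\mathbb Z_d^K:\ s(x)\in T\}. \tag{4}
$$

Let $S=\mathbb C^\Gamma$, with subspace $\mathbb C^T$. For a map $g$, define a unitary on $SB$ and a channel from $SL$ to $L$ by

$$
U_g|s,y\rangle:=|s-g(y),y\rangle,\qquad
\mathcal E_g(\zeta):=\operatorname{Tr}_S\,U_g\zeta U_g^\dagger .
$$

**Lemma 4.3 (Reduction to one receiver).** Let $\rho$ be admissible for the channel (4). There are a random index $i$ and a random state $\zeta$ on $SL_i$, whose marginal $\tau=\zeta^S$ is supported on $\mathbb C^T$, such that

$$
\Pr\{i=k\mid\tau\}\le\frac2K\quad\text{for every }k, \tag{5}
$$

$$
\mathbb E\,I_{\rm acc}(S;L_i)_\zeta\le\frac{2\log|T|}{K}, \tag{6}
$$

$$
\frac1K\sum_kC(\rho^{L_k})\le\mathbb E\,C(\mathcal E_{g_i}(\zeta)). \tag{7}
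$$

*Proof.* Let $V|x\rangle=|s(x)\rangle^S|x\rangle$ and $\xi=V\rho V^\dagger$. Then $\xi^S$ is supported on $\mathbb C^T$. The isometry $U_{g_k}V$ appends $\sum_{j\ne k}g_j(x_j)$, so it acts only on $B_{\bar k}$. Hence

$$
\rho^{L_k}=\mathcal E_{g_k}(\xi^{SL_k}). \tag{8}
$$

We now use the conditioning argument of [9, 10, 11]. Choose a uniformly random order $i_1,\dots,i_K$. At step $j$, measure $L_{i_j}$ so as to attain $I_{\rm acc}(S;L_{i_j})$ in the current conditional state, and call the outcome $W_j$. Put $J=\lceil K/2\rceil$. For every order, the chain rule gives

$$
\sum_{j=1}^JI(S;W_j|W_{<j})=I(S;W_{\le J})\le\log|T|.
$$

Fix a step $j\le J$ whose term, averaged over orders, is at most $J^{-1}\log|T|$. Let $i=i_j$, and let $\zeta$ be the conditional state of $SL_i$ just before that step. This gives (6).

The earlier indices and outcomes determine $\tau$. Given them, $i$ is uniform on at least $K/2$ indices, which gives (5). Finally, $i$ is uniform on all $K$ indices, and $\mathbb E[\zeta\mid i]=\xi^{SL_i}$. Convexity and (8) give (7). ∎

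We also need to compare $\zeta$ with a product state:

$$
\Vert\zeta-\tau\otimes\zeta^{L}\Vert_1\le|T|^{5/2}\sqrt{2I_{\rm acc}(S;L)_\zeta}. \tag{9}
$$

To prove this, expand the difference as $\sum_aF_a\otimes\Xi_a$ in an orthonormal basis of $|T|^2$ Hermitian operators on $\mathbb C^T$. We have $\Vert F_a\Vert_\infty\le1$ and $\Vert F_a\Vert_1\le|T|^{1/2}$. Measuring $L$ in an eigenbasis of $\Xi_a$ preserves $\Vert\Xi_a\Vert_1$. Pinsker's inequality for the measured state then gives $\Vert\Xi_a\Vert_1\le\sqrt{2I_{\rm acc}}$. Summing over $a$ proves (9).

### 4.4 Pseudorandom syndrome sets

**Proposition 4.4.** Let $d\ge2$, $0\le\beta\le1$ and $\epsilon>0$, and let $Y$ be binomial with parameters $d-1$ and $\beta$. There are $K$ and $G\subseteq\mathbb Z_d^K$ such that

$$
\frac{R_\Sigma(G)}K\ge\mathbb E\log(1+Y),\qquad
\frac{Q_\Sigma(G)}K\le q_d((d-1)\beta)+\epsilon .
$$

*Proof.* A singleton and the noiseless channel cover $\beta=0$ and $\beta=1$. Otherwise, fix $0<\eta<1-\beta$ and let $\Gamma=\mathbb Z_d^\nu$. Include each element in $T$ independently with probability $\beta+\eta/2$. For large $\nu$, Hoeffding's inequality and a union bound give a set with

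$$
\beta\le\beta':=\frac{|T|}{|\Gamma|}\le\beta+\eta,\qquad
\Big|\frac1{|\Gamma|}\sum_{s\in T}\chi(s)\Big|\le\eta \tag{10}
$$

for every nontrivial character $\chi$. Give each map $g:\mathbb Z_d\to\Gamma$ to exactly $\ell\ge2$ receivers, so that $K=\ell|\Gamma|^d$. Define $G$ by (4).

*Confidential rate.* After any one receiver is removed, every map $y\mapsto yb$ with $b$ a standard generator of $\Gamma$ is still present. For $x$ uniform on $\mathbb Z_d^K$, the syndrome $s(x)$ is therefore uniform and independent of $x_i$. For $X$ uniform on $G$, it follows that $(s(X),X_i)$ is uniform on $T\times\mathbb Z_d$. Moreover,

$$
H(X_i|X_{\bar i})=\mathbb E\log\big|\{y:\ s(X)+g_i(y)-g_i(X_i)\in T\}\big|. \tag{11}
$$

When $i$ is uniform, the differences $g_i(y)-g_i(X_i)$ for $y\ne X_i$ are independent and uniform on $\Gamma$. The count in (11) is then one plus a binomial variable with parameters $d-1$ and $\beta'\ge\beta$. Proposition 4.1 gives the first assertion.

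*Coherence on product states.* Let $\tau$ be a state on $\mathbb C^T$, and let $\sigma$ be any state on $L$. In the Fourier basis of $S$, we have $U_g|\chi,y\rangle=\chi(g(y))|\chi,y\rangle$. Hence

$$
\mathcal E_g(\tau\otimes\sigma)=\sum_\chi w_\chi Z_\chi\sigma Z_\chi^\dagger,
\qquad w_\chi=\langle\chi|\tau|\chi\rangle,\quad
Z_\chi=\sum_y\chi(g(y))|y\rangle\langle y|. \tag{12}
$$

Let $\mathcal A=\{\chi:w_\chi\ge\sqrt\eta\}$ and $a=\sum_{\chi\in\mathcal A}w_\chi$. Then $|\mathcal A|\le\eta^{-1/2}$. Let $\Pi_T$ project onto $\mathbb C^T$, and let $\Pi_{\mathcal A}$ project onto the span of $\mathcal A$. By (10), the matrix of $\Pi_T$ in the Fourier basis has diagonal entries $\beta'$ and other entries of modulus at most $\eta$. Therefore

$$
a\le\Vert\Pi_T\Pi_{\mathcal A}\Pi_T\Vert_\infty
=\Vert\Pi_{\mathcal A}\Pi_T\Pi_{\mathcal A}\Vert_\infty
\le\beta+2\sqrt\eta. \tag{13}
$$

The terms of (12) in $\mathcal A$ sum to $a\sigma'$, for a state $\sigma'$ with $\Delta\sigma'=\Delta\sigma$. The remaining terms multiply the $(y,y')$ block of $\sigma$ by $f(g(y)-g(y'))$, where $f=\sum_{\chi\notin\mathcal A}w_\chi\chi$ and $f(0)=1-a$. Thus

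$$
\big\Vert\mathcal E_g(\tau\otimes\sigma)-a\sigma'-(1-a)\Delta\sigma'\big\Vert_1
\le e(g):=\sum_{y\ne y'}|f(g(y)-g(y'))|. \tag{14}
$$

The bound $e(g)$ depends on $\tau$ but not on $\sigma$. By Parseval's identity, the mean of $|f|^2$ is $\sum_{\chi\notin\mathcal A}w_\chi^2\le\sqrt\eta$. The mean of $e(g)$ over all maps $g$ is therefore at most $d^2\eta^{1/4}$.

Let $Z=\sum_ye^{2\pi\mathrm iy/d}|y\rangle\langle y|$. The state $\Delta\sigma'$ is the uniform mixture of the states $Z^j\sigma'Z^{-j}$. The state $a\sigma'+(1-a)\Delta\sigma'$ is their mixture with weight $(1+(d-1)a)/d$ on $j=0$ and equal weights elsewhere. Data processing from the weights gives

$$
C\big(a\sigma'+(1-a)\Delta\sigma'\big)\le q_d((d-1)a). \tag{15}
$$

*Quantum converse.* Apply Lemma 4.3 to an admissible state. By (1), (9), (14) and (15), with $\sigma=\zeta^{L_i}$,

$$
C(\mathcal E_{g_i}(\zeta))\le q_d((d-1)a)+\theta_d\Big(e(g_i)+|T|^{5/2}\sqrt{2I_{\rm acc}(S;L_i)_\zeta}\Big).
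$$

Equation (5) gives $\mathbb E\,e(g_i)\le2d^2\eta^{1/4}$. Take expectations and use (6), (7), (13), concavity and Proposition 4.2(b). We obtain

$$
\frac{Q_\Sigma(G)}K\le q_d\big((d-1)\min\{1,\beta+2\sqrt\eta\}\big)
+\theta_d\bigg(2d^2\eta^{1/4}+|T|^{5/2}\sqrt{\frac{4\log|T|}{K}}\bigg).
$$

Choose $\eta$ small, fix $\Gamma$ and $T$, and then choose $\ell$ large. ∎

### 4.5 Optimality

*Proof of Theorem 3.4.* Theorem 3.3 and convexity give $Q_\Sigma/K\ge\varphi_d(R_\Sigma/K)$, so $\Phi_d\ge\varphi_d$. For $d=2$, we have $\mathbb E\log(1+Y)=\beta$. Proposition 4.4 with $\beta=r$ then gives $\Phi_2=\varphi_2$.

For general $d$, Taylor's formula gives

$$
q_d(m)=\frac{m^2}{\ln2}\int_0^1\frac{(1-v)\,dv}{(1+mv)(d-1-mv)}.
$$

Use $(d-1)(1-v)\le d-1-mv\le d-1$. For the lower bound, also apply Chebyshev's integral inequality to the decreasing functions $1-v$ and $(1+mv)^{-1}$. This yields

$$
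\frac{m\log(1+m)}{2(d-1)}\le q_d(m)\le\frac{m\log(1+m)}{d-1}, \tag{16}
$$

and hence the first inequality of (2).

For the last inequality, put $m=\min\{d-1,\,2(2^r-1)\}$ and $\beta=m/(d-1)$. We claim that $\mathbb E\log(1+Y)\ge r$. This is immediate if $\beta=1$ or $r=0$. Otherwise,

$$
\mathbb E\frac1{1+Y}=\int_0^1(1-\beta v)^{d-1}dv\le\frac{1-e^{-m}}m\le\frac1{1+m/2}=2^{-r},
$$

and Jensen's inequality proves the claim. Proposition 4.4 gives $\Phi_d(r)\le q_d(m)$. Since $m\le2(2^r-1)$ and $1+m\le4^r$, the upper bound in (16) completes the proof. ∎

**Remark 4.5 (Pointwise optimality).** For $d=2$, the entropy (11) equals $|T\cap(T+g_i(1)-g_i(0))|/|T|$. Over a uniform $i$, it has mean $\beta'$ and, by Parseval's identity and (10), variance at most $\eta^2/\beta'$. Fix $r<1$ and take $\beta$ slightly larger than $r$. As $\eta\to0$, all but a vanishing fraction of the receivers can simultaneously have confidential rate $r$. Consequently, any function that can replace $\varphi_2$ in Theorem 3.3, for all $K$ and $G$, is pointwise at most $\varphi_2$. At $r=1$, this follows from the output dimension.

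*Proof of Corollary 3.5.* Every pair lies in the stated set, by Theorem 3.3 and Proposition 4.2(b). Theorem 3.4 and strict monotonicity of $\varphi_2$ show that the closure contains the curve $(r,\varphi_2(r))$.

Both sum capacities add under Cartesian products $G\times G'$ with disjoint sets of receivers. Indeed, codes can be run side by side, and a code for the product gives a code for either factor by discarding the other factor. The closure is therefore convex. The convex hull of the curve is the stated set. ∎

## 5 The Blackwell channel with many receivers

In the next two sections, $d=2$ and $Z$ is the Pauli operator on $B$. For $t\ge0$, put

$$
E_t(\rho):=\operatorname{Tr}\big(\rho-(1+t)\Delta\rho\big)_+ .
$$

### 5.1 An integral formula for coherence

**Lemma 5.1.** The function $E_t(\rho)/(1-t)$ is nonincreasing on $[0,1)$, and

$$
C(\rho)=\frac2{\ln2}\int_0^1\frac{E_t(\rho)}{1-t^2}\,dt\le6\int_0^1E_t(\rho)\,dt. \tag{17}
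$$

*Proof.* Frenkel's formula [12], in the form of [13, Corollary 2.3], states that

$$
D(\rho\Vert\sigma)\ln2=\int_1^\infty\Big(\frac{\operatorname{Tr}(\rho-\gamma\sigma)_+}{\gamma}+\frac{\operatorname{Tr}(\sigma-\gamma\rho)_+}{\gamma^2}\Big)d\gamma .
$$

Take $\sigma=\Delta\rho$. Since $2\Delta\rho-\rho=Z\rho Z\ge0$, we have $E_t=0$ for $t\ge1$. The first term therefore contributes $\int_0^1E_t/(1+t)\,dt$. Conjugation by $Z$ gives $\operatorname{Tr}(\Delta\rho-\gamma\rho)_+=\gamma E_{1-1/\gamma}$, so the second contributes $\int_0^1E_t/(1-t)\,dt$. This proves the equality.

The function $E_t$ is convex and vanishes at $1$, which gives the monotonicity. Chebyshev's integral inequality then gives $\int_0^1E_t/(1-t)\,dt\le2\int_0^1E_t\,dt$. The inequality in (17) follows because $4/\ln2<6$. ∎

### 5.2 Sum capacities

Let $\mathrm{BW}_K=\{0,e_1,\dots,e_K\}\subseteq\mathbb Z_2^K$, so that at most one receiver obtains a $1$. The case $K=2$ is the Blackwell isometry, for which $Q_\Sigma=1$ [1]. Time sharing between single receivers gives sum rate $1$ for every $K$.

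**Theorem 5.2 (The $K$-receiver Blackwell isometry).** For every $K\ge1$,

$$
\tfrac14\log K\ \le\ Q_\Sigma(\mathrm{BW}_K)\ \le\ \tfrac14\log K+2 .
$$

Moreover, $Q_\Sigma(\mathrm{BW}_K)>1$ for $K\ge3$, and $R_\Sigma(\mathrm{BW}_K)=(1+o(1))\log K$ as $K\to\infty$.

*Proof. Achievability.* Take $|\psi\rangle=\sqrt{1-Kp}\,|0\rangle+\sqrt p\sum_i|e_i\rangle$. Each marginal has diagonal $(1-p,p)$ and determinant $(K-1)p^2$. Its coherence is $h_2(p)-h_2(\lambda)$, where $\lambda\le1/2$ solves $\lambda(1-\lambda)=(K-1)p^2$.

For $p=1/(2K)$, we have $\lambda\le p/2$. Proposition 4.2(a) and concavity of $h_2$ give

$$
Q_\Sigma\ge K\big(h_2(p)-h_2(p/2)\big)\ge\frac{Kp}2\log\frac{1-p}p=\frac14\log(2K-1).
$$

For $K=3$ and $p=1/8$, we have $\lambda<0.0323$. The sum rate then exceeds $3(0.5435-0.2059)>1.01$. This code can also be used for every larger $K$.

*Converse.* Fix an admissible $\rho$ and $t\in(0,1)$. We first remove the reference systems at this value of $t$. Choose projectors $P_i$ such that

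$$
E_t(\rho^{L_i})=\operatorname{Tr}\rho^{L_i}\Big(P_i-\frac{1+t}2(P_i+Z_iP_iZ_i)\Big).
$$

By Jordan's lemma, $L_i$ is an orthogonal sum of subspaces of dimension at most two that are irreducible under $P_i$ and $Z_i$. For each $i$, measure which subspace is occupied. These measurements commute with every $P_i$ and $Z_i$, so they preserve admissibility and the displayed expectations.

Each subspace embeds in $\mathbb C^2$ by an isometry that intertwines $Z_i$ with $Z$. Conditioned on the outcomes, we obtain a $K$-qubit state $\sigma$ supported on $\operatorname{span}\mathrm{BW}_K$. The image of $P_i$ is a valid test in the variational formula for $E_t(\sigma^{B_i})$. Hence

$$
\sum_iE_t(\rho^{L_i})\le\sup_\sigma\sum_iE_t(\sigma^{B_i}).
$$

The off-diagonal entry of $\sigma^{B_i}$ is $f_i=\langle0|\sigma|e_i\rangle$. With $p_0=\langle0|\sigma|0\rangle$, positivity gives $\sum_i|f_i|^2\le p_0(1-p_0)\le1/4$. Diagonalizing a $2\times2$ matrix gives

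$$
E_t(\sigma^{B_i})\le\sqrt{|f_i|^2+t^2/4}-t/2\le\min\{|f_i|,\ |f_i|^2/t\}.
$$

Consequently,

$$
\sum_iE_t(\rho^{L_i})\le\min\Big\{\frac{\sqrt K}2,\ \frac1{4t}\Big\}.
$$

For $t\ge1/2$, the monotonicity in Lemma 5.1 improves this bound to $1-t$. Put $t_0=1/(2\sqrt K)$. Equation (17) now gives

$$
\begin{aligned}
(\ln2)\sum_iC(\rho^{L_i})
&\le\int_0^{t_0}\frac{\sqrt K\,dt}{1-t^2}+\int_{t_0}^{1/2}\frac{dt}{2t(1-t^2)}+\int_{1/2}^1\frac{2\,dt}{1+t}\\
&\le\frac14\ln K+\frac23+\frac94\ln\frac43\ <\ \frac14\ln K+2\ln2 .
\end{aligned}
$$

Proposition 4.2(b) proves the converse.

*Confidential rate.* The chain rule gives $\sum_iH(X_i|X_{\bar i})\le H(X)\le\log(K+1)$. Conversely, give $0$ probability $p_0$ and the other inputs equal probabilities. The sum is then at least $(1-p_0)\log(p_0K)$. Take $p_0=1/\log K$. ∎

## 6 The largest separation for qubit receivers

**Theorem 6.1 (Largest ratio of sum capacities).** There is a universal constant $c>0$ such that, for every $K\ge2$,

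$$
c\sqrt{\frac K{\log K}}\ \le\ \max_{\substack{G\subseteq\mathbb Z_2^K\\ R_\Sigma(G)>0}}\frac{R_\Sigma(G)}{Q_\Sigma(G)}\ \le\ 6\sqrt{\frac K{\log K}} .
$$

### 6.1 The upper bound

Regard $G$ as an induced subgraph of the hypercube, with maximum degree $\delta$. Since $H(X_i|X_{\bar i})\le\Pr\{X+e_i\in G\}$, we have $0<R_\Sigma\le\delta$. A vertex of degree $\delta$ and its neighbors form a copy of $\mathrm{BW}_\delta$, up to local relabeling and constant outputs. Theorem 5.2 therefore gives

$$
Q_\Sigma\ge\max\{1,\ \tfrac14\log R_\Sigma\}.
$$

Pinsker's inequality gives $\varphi_2(r)\ge r^2/2$, so Theorem 3.3 also gives $Q_\Sigma\ge R_\Sigma^2/(2K)$.

If $R_\Sigma\le K^{1/4}$, the ratio is at most $K^{1/4}\le6\sqrt{K/\log K}$. Otherwise $Q_\Sigma\ge\frac1{16}\log K$, and

$$
\frac{R_\Sigma}{Q_\Sigma}\le\sqrt{\frac{2K}{Q_\Sigma}}\le\sqrt{\frac{32K}{\log K}} .
$$

### 6.2 A channel with a moving token

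Let $N\ge2$ and $\Gamma=\mathbb Z_2^N$, with standard basis $b_1,\dots,b_N$. Put $T=\{b_1+b_u:1\le u\le N\}$, and label its elements by $u$. For each unordered pair $\{u,v\}$, introduce $\ell$ receivers with

$$
g(0)=0,\qquad g(1)=b_u+b_v. \tag{18}
$$

Let $G_{N,\ell}$ be the channel (4). The syndrome is the position of a token on a complete graph. An output on the edge $\{u,v\}$ can be flipped exactly when the token is at $u$ or $v$, and the flip moves the token to the other end. This is the configuration space of the worm algorithm [18] with one end fixed.

Every point of $G_{N,\ell}$ has exactly $\ell(N-1)$ neighbors. The uniform distribution therefore gives

$$
R_\Sigma(G_{N,\ell})\ge\ell(N-1). \tag{19}
$$

For the quantum converse, we need a coherence bound that is linear in $I_{\rm acc}$ and independent of $N$. It rests on the following estimate, proved in Appendix A.

**Lemma 6.2.** For states $\omega,\sigma$ with $\operatorname{supp}\omega\subseteq\operatorname{supp}\sigma$, there is a measurement $\mathcal M$ such that

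$$
\int_{64}^\infty\operatorname{Tr}(\omega-\gamma\sigma)_+\frac{d\gamma}\gamma\le4D(\mathcal M(\omega)\Vert\mathcal M(\sigma)).
$$

**Lemma 6.3 (Coherence on one edge).** Let $g$ be as in (18). Let $\zeta$ be a state on $\mathbb C^T\otimes L$, and put $\pi_s=\langle s|\zeta^S|s\rangle$. Then

$$
C(\mathcal E_g(\zeta))\le2^{12}\big(\pi_u\pi_v+I_{\rm acc}(S;L)_\zeta\big).
$$

*Proof.* Put $\rho=\mathcal E_g(\zeta)$ and $\omega_s=\Delta\langle s|\zeta|s\rangle$. Then $\operatorname{Tr}\omega_s=\pi_s$ and $\Delta\rho=\sum_s\omega_s$. The only elements of $T$ that differ by $b_u+b_v$ are $u$ and $v$. The off-diagonal block of $\rho$ is therefore

$$
\rho_{01}=\langle u,0|\zeta|v,1\rangle+\langle v,0|\zeta|u,1\rangle .
$$

Positivity of the two corresponding $2\times2$ block submatrices of $\zeta$ gives

$$
\rho-\Delta\rho\le\lambda\omega_u+\lambda^{-1}\omega_v\qquad\text{for all }\lambda>0. \tag{20}
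$$

Put $b=\sqrt{\pi_u\pi_v}$. If $b=0$, then $\rho=\Delta\rho$, so assume $b>0$.

Let $P$ be the projector attaining $E_t(\rho)$. Put $x_s=\operatorname{Tr}P\omega_s$ and $z=\operatorname{Tr}P\Delta\rho$, so that $x_s\le\min\{\pi_s,z\}$. Optimizing $\lambda$ in (20) gives

$$
E_t(\rho)\le2\sqrt{x_ux_v}-tz\le2b. \tag{21}
$$

Write $t=4\gamma b$, and suppose that $E_t(\rho)>0$. Then $z>0$, and (21) implies

$$
x_ux_v>(2\gamma\pi_uz)(2\gamma\pi_vz).
$$

Thus $x_s>2\gamma\pi_sz$ for some $s\in\{u,v\}$. For this $s$,

$$
E_t(\rho)\le\frac{x_ux_v}{tz}\le\frac{x_s}t\le\frac{2(x_s-\gamma\pi_sz)}t
\le\frac{2\pi_s}t\operatorname{Tr}\Big(\frac{\omega_s}{\pi_s}-\gamma\Delta\rho\Big)_+ .
$$

Use (21) for $t\le256b$ and the last estimate for larger $t$. Lemma 6.2 gives measurements $\mathcal M_u,\mathcal M_v$ with

$$
\int_0^1E_t(\rho)\,dt\le512\,b^2+8\sum_{s\in\{u,v\}}\pi_s\,D\big(\mathcal M_s(\omega_s/\pi_s)\,\big\Vert\,\mathcal M_s(\Delta\rho)\big).
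$$

Each summand is one of the nonnegative terms in the mutual information between the basis label of $S$ and the outcome of $\mathcal M_s\circ\Delta$. It is therefore at most $I_{\rm acc}(S;L)_\zeta$. Equation (17) now gives $C(\rho)\le3072\,b^2+96\,I_{\rm acc}(S;L)_\zeta$. ∎

### 6.3 The lower bound

The channel $G_{N,\ell}$ has $K_0=\ell\binom N2$ receivers. Apply Lemma 4.3, and let $\{u_i,v_i\}$ be the edge of receiver $i$. For every distribution $\pi$, we have $\sum_k\pi_{u_k}\pi_{v_k}\le\ell/2$. Hence (5) gives $\mathbb E\,\pi_{u_i}\pi_{v_i}\le\ell/K_0$. Lemma 6.3, equations (6) and (7), and Proposition 4.2(b) yield

$$
Q_\Sigma(G_{N,\ell})\le2^{12}(\ell+2\log N).
$$

Take $\ell=\lceil\log N\rceil$. By (19), the ratio of the sum capacities is at least $(N-1)/(3\cdot2^{12})$.

Given $K$, choose $N=\lfloor\sqrt{K/\log K}\rfloor$. If $N\ge2$, then $K_0\le K$, and we give the remaining receivers constant outputs. For the finitely many $K$ with $N<2$, the noiseless channel has ratio one. This completes the proof of Theorem 6.1. ∎

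## 7 Discussion

For coherent deterministic channels with bounded output dimension, a positive confidential rate per receiver guarantees a positive quantum rate per receiver, however many receivers there are. For qubits, the worst case is a comparison between erasure and dephasing. In the pseudorandom channels, each output is free to vary with probability about $r$. A confidential code obtains the erasure rate $r$ from this freedom. A quantum code obtains only the rate of a channel that dephases completely with probability $1-r$, without telling the receiver.

For a fixed number of qubit receivers, two mechanisms protect the quantum rate. Rate conversion gives order $R_\Sigma^2/K$, and a Blackwell subchannel gives order $\log R_\Sigma$. The token channel meets both bounds at once, up to constants.

Our optimality results for $\Phi_d$ allow $K$ to grow, and we do not claim that Theorem 3.3 is tight for a fixed $K$. For $d\ge3$, the exact value of $\Phi_d$ remains open. The construction leaves a binomial number of symbols available to each receiver, whereas the proof of Theorem 3.3 is tight only when this number does not fluctuate in most cases. The best constants in Theorem 6.1 are also unknown.

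## Appendix A: Proof of Lemma 6.2

The optimal tests at different thresholds need not commute. We combine them into one observable.

For $j\ge3$, let $P_j$ project onto the strictly positive eigenspace of $\omega-4^j\sigma$. Only finitely many $P_j$ are nonzero. Put $\alpha_j=\operatorname{Tr}\omega P_j$ and $\alpha=\sum_j\alpha_j$. Then $\operatorname{Tr}\sigma P_j\le4^{-j}\alpha_j$. Since $\operatorname{Tr}(\omega-\gamma\sigma)_+\le\alpha_j$ for $\gamma\ge4^j$,

$$
\int_{64}^\infty\operatorname{Tr}(\omega-\gamma\sigma)_+\frac{d\gamma}\gamma\le\alpha\ln4. \tag{22}
$$

Let $Y=\sum_j2^jP_j$, and write

$$
\ln(I+Y)=\int_1^\infty\big(u^{-1}I-(uI+Y)^{-1}\big)\,du .
$$

The integrand is positive semidefinite. On the interval $[2^{j-1},2^j]$, use $Y\ge2^jP_j$ and the fact that inversion reverses the operator order. This interval contributes at least

$$
P_j\int_{2^{j-1}}^{2^j}\Big(\frac1u-\frac1{u+2^j}\Big)du=P_j\ln\frac32 .
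$$

Consequently, $\operatorname{Tr}\omega\ln(I+Y)\ge\alpha\ln\frac32$. On the other hand,

$$
\ln\operatorname{Tr}\sigma(I+Y)\le\sum_j2^{-j}\alpha_j\le\frac\alpha8 .
$$

Let $\mathcal M$ measure in an eigenbasis of $Y$. The classical Donsker–Varadhan inequality gives

$$
D(\mathcal M(\omega)\Vert\mathcal M(\sigma))\ln2
\ge\operatorname{Tr}\omega\ln(I+Y)-\ln\operatorname{Tr}\sigma(I+Y)
\ge\Big(\ln\frac32-\frac18\Big)\alpha\ge\frac\alpha4 .
$$

Combining this with (22) and $8(\ln2)^2<4$ proves the lemma. ∎
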